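# A short proof of the self-concordant Perceptron theorem by completing the square

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ have $M$ rows of unit length, and assume that $Ax>\mathbf 0$ has a solution. Chan-Hon-Tong proved that every sufficiently accurate minimizer $v>\mathbf 0$ of $\frac12\|A^Tv\|^2-\sum_m\log v_m$ gives a solution $x=A^Tv$. This note derives the whole theorem, with slightly better constants, from one completion of the square. The argument needs no rescaling of $v$, no coordinate step and no scalar estimate beyond $\log t\le t-1$. The same identity also yields the bound on the number of damped Newton steps, in exact arithmetic, without self-concordance theory.

## Claim

Norms are Euclidean, logarithms are natural, and $A_m$ is row $m$ of $A$. Inequalities and quotients of vectors are taken coordinatewise.

- **Definition 1:** A *normalized feasible instance* is a matrix $A\in\mathbb R^{M\times N}$ with unit rows such that $Ax>\mathbf 0$ for some $x$. Let $\omega$ be the shortest vector of the nonempty closed convex set $\{x: Ax\ge\mathbf 1\}$, and put $\Omega=\|\omega\|^2$. Since $1\le A_1\omega\le\|\omega\|$, we have $\Omega\ge1$.

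- **Definition 2:** For $v\in\mathbb R^M$ with $v>\mathbf 0$, put
$$F(v)=\tfrac12\|A^Tv\|^2-\sum_{m=1}^M\log v_m .$$

- **Theorem 1 (Theorem 1 of [2], with explicit bounds):** For every normalized feasible instance:

  - **(a)** $F(\frac1M\mathbf 1)\le\frac12+M\log M$.
  - **(b)** $F$ is bounded below and attains its minimum $F^*$.
  - **(c)** $\frac M2+\frac M2\log\frac M\Omega\le F^*\le\frac12+M\log M$.
  - **(d)** For every $v>\mathbf 0$ and every $m$,
  $$A_mA^Tv\ \ge\ \frac1{\sqrt{M\Omega}}-\sqrt{2\,(F(v)-F^*)}.$$
  In particular, $F(v)-F^*<\frac1{2M\Omega}$ implies $AA^Tv>\mathbf 0$.

- **Remark:** The explicit bounds behind the $\widetilde O$ statements of [2] are $F(\frac1M\mathbf 1)\le1+M\log M$ and $F^*\ge-M\log\Omega$. They follow from (a) and (c). Part (d) covers the condition $F(v)-F^*\le\frac1{2M\Omega+2}$ of [2].

- **Corollary 1:** On a normalized feasible instance, run damped Newton descent on $F$ from $\frac1M\mathbf 1$ in exact real arithmetic. After at most $(6M+3)\log(M\Omega)+2$ steps, the iterate satisfies $F(v)-F^*\le\frac1{2M\Omega+2}$, and hence $AA^Tv>\mathbf 0$.

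- **Corollary 2:** Suppose also that $A$ is obtained by normalizing the rows of an integer matrix whose entries have absolute value at most $2^B$, with $B\ge1$. Then the number of steps is $\widetilde O(MNB)$. This is $\widetilde O(L)$ for a dense encoding of size $L\approx MNB$.

These two corollaries together give Corollary 1 of [2]. The rounding scheme of [2] and its reduction from linear programming are separate from the main theorem and are not treated here.

The proof in [2] first bounds $F$ below by a sum of functions of one variable. For the implication in (d), it then rescales $v$ to the surface $\|A^Tv\|^2=M$ and bounds the coordinates there. It increases a violated coordinate by a tuned amount, estimates the decrease of $F$ through three scalar lemmas, and undoes the rescaling. The step count is imported from self-concordance theory. Below, all of this is replaced by the identity (1), applied to three vectors $y$, together with the margin bound (2) and a direct Newton estimate.

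The closest later work that I know is [5], which studies a path-following variant. Its Sections 3.3.2–3.3.3 bound *exact* minimizers using stationarity and Cauchy–Schwarz. Inequality (2) is that argument, and its Cauchy–Schwarz step goes back to Novikoff's analysis of the Perceptron [10]. Those sections give no objective-gap criterion such as (d), and [5] also relies on self-concordance theory. I have not compared the proof with the full texts of the related papers [3, 4].

The other ingredients are also known:

- Identity (1) is the Fenchel duality gap of $F$ written out. Turning such a gap into a ball around the optimum is the idea behind safe screening [6].
- The stationarity equation of $F$ is the positive semidefinite scaling equation studied by Khachiyan and Kalantari [7].
- The function $-G$ below is of the type used by Nesterov and Vial [9] to define the analytic center of a cone.
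- The Newton estimates are special cases of those of Nesterov and Nemirovskii [8], and are proved here directly. Reading a dual feasible point from the Newton system is standard [1].

The contribution is the shorter proof that these ideas give when combined. No faster algorithm is claimed.

## Proof

### Completing the square

Let $\varphi(t)=t-1-\log t$. This function is nonnegative, vanishes at $t=1$, and tends to $+\infty$ as $t\to0$ or $t\to\infty$. Let $v>\mathbf 0$ and $Ay>\mathbf 0$. Since $\sum_mv_mA_my=y^TA^Tv$, expanding the right-hand side shows that

$$F(v)=G(y)+\tfrac12\|A^Tv-y\|^2+\sum_m\varphi(v_mA_my),\tag{1}$$

where $G(y)=M-\frac12\|y\|^2+\sum_m\log(A_my)$ does not depend on $v$.

### Existence of a minimum

An average of unit vectors has norm at most $1$, which gives (a).

Take $y=\sqrt{M/\Omega}\;\omega$ in (1). Then $\|y\|^2=M$ and $A_my\ge\sqrt{M/\Omega}$, so
$$F(v)\ \ge\ \tfrac M2+\tfrac M2\log\tfrac M\Omega+\sum_m\varphi(v_mA_my).$$
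On a sublevel set of $F$, each $\varphi(v_mA_my)$ is therefore bounded, so each $v_m$ stays in a compact subinterval of $(0,\infty)$. Hence $F$ attains its minimum at some $u>\mathbf 0$. This proves (b), and (c) follows from the display and (a).

### Separation

Put $x=A^Tu$. The equation $\nabla F(u)=\mathbf 0$ says that $u_mA_mx=1$ for all $m$. In particular $Ax>\mathbf 0$, and summing over $m$ gives $\|x\|^2=M$. Since $u>\mathbf 0$ and $A\omega\ge\mathbf 1$,

$$\frac1{A_mx}=u_m\le u^TA\omega=x^T\omega\le\sqrt{M\Omega}.\tag{2}$$

Take $y=x$ in (1). At $v=u$ the last two terms vanish, so $G(x)=F^*$. For every $v>\mathbf 0$, (1) thus gives $\frac12\|A^Tv-x\|^2\le F(v)-F^*$. As $A_m$ has unit length,
$$A_mA^Tv\ \ge\ A_mx-\|A^Tv-x\|\ \ge\ \frac1{\sqrt{M\Omega}}-\sqrt{2\,(F(v)-F^*)}.$$
This is (d), and Theorem 1 is proved. $\blacksquare$

## Proof of corollaries

### One Newton step

At $v>\mathbf 0$, the gradient of $F$ is $g=AA^Tv-\mathbf 1/v$. The Hessian $H=AA^T+\operatorname{diag}(v)^{-2}$ is positive definite. Put
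$$d=H^{-1}g,\qquad r=d/v,\qquad \lambda=\sqrt{g^Td}=\sqrt{\|A^Td\|^2+\|r\|^2}.$$
The damped Newton step replaces $v$ by $v-\frac{d}{1+\lambda}$.

The logarithmic series gives $\varphi(1+s)\le\frac{s^2}{2(1-|s|)}$ for $|s|<1$. Since $|r_m|\le\lambda$, it follows that whenever $|t|\lambda<1$,

$$R(t):=\frac{t^2}2\|A^Td\|^2+\sum_m\varphi(1+tr_m)\ \le\ \frac{t^2\lambda^2}{2(1-|t|\lambda)}.\tag{3}$$

*The decrease.* Take $t=\frac1{1+\lambda}$, so that $1-t\lambda=t$. The coordinates $v_m(1-tr_m)$ of the next iterate are positive. Expanding $F$ and using (3),

$$F(v-td)=F(v)-t\lambda^2+R(-t)\ \le\ F(v)-\frac{\lambda^2}{2(1+\lambda)}.\tag{4}$$

*The gap.* Suppose $\lambda<1$. The equation $Hd=g$ rearranges to $AA^T(v-d)=(\mathbf 1+r)/v$. So $y=A^T(v-d)$ satisfies $v_mA_my=1+r_m>0$ for all $m$. With this $y$, (1) gives both $F(v)=G(y)+R(1)$ and $G(y)\le F^*$. Therefore

$$F(v)-F^*\le R(1)\le\frac{\lambda^2}{2(1-\lambda)}.\tag{5}$$

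### Number of steps

Write $\Delta=F(v)-F^*$. If $\lambda\ge\frac12$, then by (4) the step lowers $\Delta$ by at least $\frac1{12}$. If $\lambda\le\frac12$, it lowers $\Delta$ by at least $\lambda^2/3$, which is at least $\Delta/3$ by (5). So every step lowers $\Delta$ by at least $\frac13\min(\frac14,\Delta)$.

By (a) and (c), initially $\Delta\le\frac M2\log(M\Omega)$. Hence $\Delta\le\frac14$ after $\lceil6M\log(M\Omega)\rceil$ steps. Each later step multiplies $\Delta$ by at most $\frac23<e^{-1/3}$. After $\lceil3\log(M\Omega)\rceil$ further steps,
$$\Delta\le\frac1{4M\Omega}\le\frac1{2M\Omega+2},$$
where the last inequality uses $M\Omega\ge1$. Together with (d), this proves Corollary 1.

For integer data, Appendix A gives $\log\Omega=O(N(B+\log N))$. The number of steps is then $O(MN(B+\log N)+M\log M)=\widetilde O(MNB)$, which proves Corollary 2. $\blacksquare$

## Appendix A: The size of $\Omega$

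This classical estimate is needed only for Corollary 2. Let $Z$ be the integer matrix before normalization. Its rows have norm at most $h=\sqrt N\,2^B$.

The polyhedron $\{z:Zz\ge\mathbf 1\}$ is nonempty. Any minimal face of a nonempty polyhedron is the affine space obtained by turning some of its inequalities into equations and dropping the rest [11, Chapter 8]. Take such a face and keep a maximal independent set of its equations. Choose a nonsingular square submatrix using all of these rows, and set the variables outside it to zero. This determines a point $z$ with $Zz\ge\mathbf 1$.

By Cramer's rule, each nonzero coordinate of $z$ is a quotient of two determinants of order at most $N$. The denominator is a nonzero integer. The numerator has absolute value at most $h^N$ by Hadamard's inequality.

Finally, $A_m(hz)=hZ_mz/\|Z_m\|\ge1$ for every $m$. Hence $\Omega\le\|hz\|^2\le Nh^{2N+2}$, and so $\log\Omega=O(N(B+\log N))$.
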